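# A short proof of the rate of convergence of the mixed-step algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixed-step algorithm of Pagès and Panloup approximates the invariant distribution of a diffusion by averaging a decreasing-step Euler scheme at the times $0,T,2T,\dots$. Their main theorem shows that the error is Gaussian, dominated by a deterministic bias, or a combination of the two, according to the decay of the steps. It assumes a Lyapunov condition, uniqueness of the invariant distribution of the time-$T$ transition, smooth coefficients with bounded derivatives, and a smooth solution of controlled growth to a discrete Poisson equation. We give a short proof of all three cases under these assumptions. It needs neither a weak error expansion over intervals of length $T$ nor almost sure convergence of empirical measures: a single averaging lemma gives both the variance and the bias. Three derivatives suffice instead of four or five, and a slow-variation condition on the steps is removed.

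*Keywords:* ergodic diffusion; Euler scheme; decreasing step; Central Limit Theorem; Poisson equation; occupation measure.

*AMS classification:* 60F05, 60J60, 65C05, 65C30.

## 1 Introduction

Euler schemes with decreasing step have been used to compute invariant distributions since the work of Lamberton and Pagès [8, 9]. In [12], Pagès and Panloup showed that the order of convergence is unchanged if the scheme is recorded only at regularly spaced times. This note gives a simpler proof of that result, Theorem 3.1 of [12]. Its functional and Richardson-Romberg variants are not considered here.

Let $W$ be a $q$-dimensional Brownian motion with filtration $(\mathcal F_t)$, and let $(P_t)$ be the semi-group of the $\mathbb R^d$-valued diffusion
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$
where $b$ and $\sigma$ are Lipschitz continuous. Fix a nonincreasing sequence of steps $\gamma_n>0$ with $\gamma_n\to0$ and $\Gamma_n=\gamma_1+\dots+\gamma_n\to\infty$, and put $\Gamma_0=0$. Define $N(t)$ and $\underline t$ by $\underline t=\Gamma_{N(t)}\le t<\Gamma_{N(t)+1}$. The continuous-time Euler scheme started at $x_0\in\mathbb R^d$ is
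$$\xi_t=x_0+\int_0^t b(\bar X_s)\,ds+\int_0^t\sigma(\bar X_s)\,dW_s,\qquad \bar X_t=\xi_{\underline t}. \tag{1.2}$$
Given $T>0$, the algorithm estimates the integral $\nu(f)$ of $f$ against the invariant distribution by $\frac1n\sum_{k=0}^{n-1}f(\xi_{kT})$.

The only proof of the theorem that we know of is the one in [12]. It controls the discretization error on each interval of length $T$ by extending the weak error expansion of Talay and Tubaro [14] to decreasing steps. It also draws on the almost sure results of [11, Lemma 3.3], which rest in turn on [9].

We proceed differently. Itô's formula writes the whole error as a stochastic integral plus a time integral. We condition the integrand of the latter across *one Euler step only*, keeping its time argument fixed. The variance and the bias then become time averages of functions of $\bar X_t$, of the position of $t$ in its sampling interval, and of the position of $t$ in its Euler step. A compactness argument shows that these three quantities are asymptotically independent, and both limits follow.

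The tools have well-known origins.

- Passing from a Poisson equation to a martingale goes back to [4, 1]. It is used for numerical schemes in [8, 10, 13], and for the continuous-time Euler scheme with constant step in [3]. Time-periodic Poisson equations are used for periodic diffusions in [15].
- Applying Itô's formula to the solution of the Kolmogorov equation along the scheme is the starting point of [14].
- Our moment bound is a continuous-time form of the Lyapunov estimate of [8, 9].
- Identifying limits of occupation measures through test functions is a standard method (see [7]), and averaging out the position within a step is familiar from [6].

What we add is an arrangement of these tools that makes the expansion and the almost sure theory unnecessary.

Section 2 contains the assumptions and the two textbook results that we quote. The theorem is stated in Section 3. Section 4 decomposes the error, Section 5 proves the averaging lemma, and Section 6 concludes.

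## 2 Background and Notations

### 2.1 Notations

▷ We write the generator of (1.1) as $\mathcal A=\sum_i c_iD_i$. Here $c_i$ runs over the entries of $b$ and of $\frac12\sigma\sigma^*$, and $D_i$ is the corresponding partial derivative of order one or two. The generator frozen at $y$ is $\mathcal A_y=\sum_i c_i(y)D_i$. For a square matrix $A$, we put $Ax^{\otimes2}=x^*Ax$.

▷ For $t\ge0$, we set
$$\{t\}=t-T\lfloor t/T\rfloor,\qquad \gamma(t)=\gamma_{N(t)+1},\qquad h_t=t-\underline t,\qquad \theta_t=h_t/\gamma(t).$$
Thus $\gamma(t)$ is the length of the step containing $t$, and $\theta_t$ runs linearly through $[0,1)$ during each step. By convention, $\gamma_0=\gamma_1$.

▷ A function is $\mathcal C^{m,\alpha}$ if it is $\mathcal C^m$ and its derivatives of order $m$ are locally $\alpha$-Hölder. The letter $C$ denotes a constant that may change from line to line.

### 2.2 Assumptions

The following assumptions are those of [12]. Let $a\in(0,1]$ and $p\in[1,\infty)$.

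$(\mathbf S_{a,p})$: There is a $\mathcal C^2$ function $V:\mathbb R^d\to(0,\infty)$, growing at least like a positive power of $|x|$, with $D^2V$ bounded and $|\nabla V|^2\le CV$, such that for some $\beta\in\mathbb R$ and $\rho>0$,
$$|b|^2+\mathrm{Tr}(\sigma\sigma^*)\le CV^a,\qquad \langle\nabla V,b\rangle+\lambda_p\mathrm{Tr}(\sigma\sigma^*)\le\beta-\rho V^a.$$
Here $2\lambda_p$ is the supremum over $\mathbb R^d$ of the positive part of the largest eigenvalue of $D^2V+(p-1)\nabla V\otimes\nabla V/V$. Assumption $(\mathbf S_{a,\infty})$ means that this holds for all finite $p$.

$(\mathbf S^\nu_T)$: The probability $\nu$ is invariant for $(P_t)_{t\ge0}$, and $P_T$ has no other invariant probability.

$(\mathcal P_{m,T})$: There is a $\mathcal C^m$ function $g$ such that
$$f-\nu(f)=\frac{g-P_Tg}{T}.$$
We write $(\mathcal P^b_{m,T})$ if $g$ and its derivatives up to order $m$ are bounded, and $(\mathcal P^{Pol}_{m,T})$ if they have polynomial growth.

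### 2.3 Two classical results

Beyond basic stochastic calculus and Prokhorov's theorem, we use only the following.

**(A) Martingale CLT** [2, Theorem 7.1.4]. Let $M$ be a continuous local martingale with $M_0=0$. If $\langle M\rangle_t/t$ converges in probability to a constant $v\ge0$, then $M_t/\sqrt t\Rightarrow\mathcal N(0,v)$.

**(B) Differentiability of the flow** [5, Sections 4.6–4.7]. Let $b$ and $\sigma$ be $\mathcal C^{m,\alpha}$, with bounded derivatives of orders $1,\dots,m$. Then the solution $X^x_t$ of (1.1) started at $x$ has a version whose $x$-derivatives up to order $m$ exist, are continuous in $(t,x)$, and solve the formally differentiated equations.

We recall the usual consequence of (B). Each differentiated equation is linear in its highest derivative, with bounded coefficients and a forcing term bounded by a polynomial in the lower derivatives of positive order. By the Burkholder and Gronwall inequalities, every moment of the derivatives of orders $1,\dots,m$ is bounded on $[0,T]\times\mathbb R^d$.

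Now take $m=3$, and let $g$ be $\mathcal C^3$ with derivatives of orders $0,\dots,3$ bounded by $C(1+|x|)^j$, where $j\ge0$. Differentiating under the expectation shows that
$$u(s,x)=P_{T-s}g(x),\qquad s\in[0,T],$$
has jointly continuous $x$-derivatives of orders $0,\dots,3$, again bounded by $C(1+|x|)^j$. Itô's formula, applied to the right side of $u(s-\varepsilon,x)=\mathbb E\,u(s,X^x_\varepsilon)$, shows that $u$ has the continuous left derivative $-\mathcal Au$ in $s$. Hence $u$ is $\mathcal C^{1,2}$ and
$$\partial_su+\mathcal Au=0,\qquad u(0,\cdot)=P_Tg,\qquad u(T,\cdot)=g. \tag{2.3}$$

## 3 Main result

### 3.1 Statement

With $g$ as in $(\mathcal P_{3,T})$ and $u(s,\cdot)=P_{T-s}g$, define
$$\Phi=-\sum_i\Big((\mathcal Ac_i)\,D_iu+\langle\sigma^*\nabla c_i,\sigma^*\nabla D_iu\rangle\Big), \tag{3.4}$$
$$m_T=\frac1{2T}\int_0^T\nu\big(\Phi(s,\cdot)\big)\,ds,\qquad \hat\sigma_T^2=\frac1T\,\nu\big(g^2-(P_Tg)^2\big).$$
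The proof will show that these integrals are finite. Put
$$e_n=\frac1n\sum_{k=0}^{n-1}f(\xi_{kT})-\nu(f),\qquad H_n=\sum_{k=1}^n\gamma_{N(kT)}.$$

**THEOREM 3.1.** *Let $a\in(0,1]$ and $p\in(2,\infty]$, and assume $(\mathbf S_{a,p})$ and $(\mathbf S_T^\nu)$. Suppose that $b$ and $\sigma$ are $\mathcal C^{3,\alpha}$ for some $\alpha\in(0,1]$, with bounded derivatives of orders $1,2,3$. Suppose that $f$ satisfies $(\mathcal P^b_{3,T})$ if $p<\infty$, or $(\mathcal P^{Pol}_{3,T})$ if $p=\infty$.*

*(i) If $H_n/\sqrt n\to0$, then $\sqrt{nT}\,e_n\Rightarrow\mathcal N(0,\hat\sigma_T^2)$.*

*(ii) If $H_n/\sqrt n\to\infty$, then $ne_n/H_n\to m_T$ in $L^1$, hence in probability.*

*(iii) If $\sqrt{T/n}\,H_n\to\beta_0\in(0,\infty)$, then $\sqrt{nT}\,e_n\Rightarrow\mathcal N(\beta_0m_T,\hat\sigma_T^2)$.*

### 3.2 Comparison with the original statement

Theorem 3.1 of [12] requires four derivatives of $b,\sigma,g$ in (i), and five in (ii) and (iii). In the last two cases it also requires $\gamma_{N(nT)}-\gamma_{N((n+1)T)}=o(\gamma_{N(nT)})$. Its hypotheses therefore imply ours.

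**REMARK 3.1.** The bias is written differently in [12]. First, since $\nu$ is invariant, $\nu(\Phi(s,\cdot))=\int\mathbb E\,\Phi(s,X_s^x)\,\nu(dx)$. Second, when four derivatives are available, the product rule $\mathcal A(cv)=c\mathcal Av+v\mathcal Ac+\langle\sigma^*\nabla c,\sigma^*\nabla v\rangle$ turns (3.4) into
$$\Phi=\sum_ic_i(\mathcal AD_iu-D_i\mathcal Au)=\langle\mathcal A\nabla u-\nabla\mathcal Au,b\rangle+\tfrac12\mathrm{Tr}\big(\sigma^*(\mathcal AD^2u-D^2\mathcal Au)\sigma\big).$$
This is formula (3.12) of [12], with its second term read as carrying the factor $\frac12$ of the generator. That factor is not displayed in the version we consulted, but it is needed. For $b(x)=-x/2$, $\sigma=1$ and $f(x)=x^2$, one finds $m_T=1/4$ with it and $3/4$ without it. The first value agrees with the stationary variance $1+\gamma/4+O(\gamma^2)$ of the scheme with constant step $\gamma$.

## 4 Decomposition of the error

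From now on the assumptions of Theorem 3.1 are in force. By Section 2.3, there is $\ell\ge0$ such that the $x$-derivatives of $u$ of orders $0,\dots,3$ are bounded by $CV^\ell$. If $p<\infty$, we take $\ell=0$. If $p=\infty$, we replace $p$ by a finite number larger than $2+2\ell$.¹ In both cases,
$$2\ell<p\qquad\text{and}\qquad\kappa:=2a+2\ell<r:=p+a-1.$$
Since $\min V>0$, each power of $V$ is bounded by a constant times any higher power.

Let $Z\sim\mathcal N(0,I_q)$. For $h\in[0,\gamma_1]$ and $y\in\mathbb R^d$, set
$$\eta=\sqrt h\,b(y)+\sigma(y)Z,\qquad y_\lambda=y+\lambda\sqrt h\,\eta\quad(0\le\lambda\le1).$$
Given $\mathcal F_{\underline t}$, the law of $\xi_t$ is that of $y_1$ with $(h,y)=(h_t,\bar X_t)$. Write $Q$ for any quantity of the form $C(1+|Z|)^C$. Since $\sqrt V$ is Lipschitz continuous and $a\le1$,
$$|\eta|\le QV^{a/2}(y),\qquad\Big|\sqrt{V(y_\lambda)/V(y)}-1\Big|\le Q\sqrt h. \tag{4.5}$$
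In particular, $V(y_\lambda)\le QV(y)$.

> ¹ This is possible even if $V$ is allowed to depend on $p$. Indeed, $(\mathbf S_{a,p})$ forces $|\nabla V|\ge1$ outside a compact set. Following steepest descent down to that set gives $1+|x|\le CV(x)$, so one may always take $\ell=j$ in the notation of Section 2.3.

### 4.1 A moment bound

**LEMMA 4.1.** *For all $t\ge0$,*
$$\mathbb E\,V^p(\xi_t)+\int_0^t\mathbb E\,V^r(\bar X_s)\,ds\le C(1+t).$$

*Proof.* By the definition of $\lambda_p$, and because $\nabla V$ is Lipschitz continuous,
$$\begin{aligned}\mathcal A_yV^p(x)&\le pV^{p-1}(x)\big(\langle\nabla V(x),b(y)\rangle+\lambda_p\mathrm{Tr}(\sigma\sigma^*)(y)\big)\\&\le pV^{p-1}(x)\big(\beta-\rho V^a(y)+C|x-y|V^{a/2}(y)\big).\end{aligned}$$
By (4.5), $|V^{p-1}(y_1)/V^{p-1}(y)-1|\le Q\sqrt h$. So, for all $y$ and all $h$ below some $h_0>0$,
$$\mathbb E\,\mathcal A_yV^p(y_1)\le pV^{p-1}(y)\big(\beta-(\rho-C\sqrt h)V^a(y)\big)\le C-\tfrac\rho2V^r(y).$$
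All moments of $\xi$ are bounded on bounded time intervals, and $h_t<h_0$ for large $t$. Itô's formula for $V^p(\xi_t)$ now gives the claim. ∎

Since $\gamma(s)\to0$, it follows that
$$\int_0^t\gamma(s)\,\mathbb E\,V^\kappa(\bar X_s)\,ds=o(t). \tag{4.6}$$

### 4.2 One Euler step

The error made by freezing the generator is
$$K(s,x,y)=(\mathcal A_y-\mathcal A)u(s,x)=-\sum_i\big(c_i(x)-c_i(y)\big)D_iu(s,x).$$

**LEMMA 4.2.** *For $(s,h,y)\in[0,T]\times[0,\gamma_1]\times\mathbb R^d$,*
$$\mathbb E\,K(s,y_1,y)^2+\mathbb E\big|\sigma^*(y)\big(\nabla u(s,y_1)-\nabla u(s,y)\big)\big|^2\le ChV^\kappa(y). \tag{4.7}$$
*Moreover, $\mathbb E\,K(s,y_1,y)=h\,\Psi(s,h,y)$, where $\Psi$ is continuous, $|\Psi|\le CV^\kappa(y)$, and $\Psi(s,0,y)=\Phi(s,y)$.*

*Proof.* Put $v_i=D_iu(s,\cdot)$. We have
$$|\nabla c_i|+|D^2c_i|\le CV^{a/2},\qquad |v_i|+|\nabla v_i|\le CV^\ell.$$
By the mean value theorem and (4.5), both quantities squared in (4.7) are bounded by $Q\sqrt h\,V^{a+\ell}(y)$. This proves (4.7).

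Next, write $v_i(y_1)=v_i(y)+(v_i(y_1)-v_i(y))$ in the definition of $K$. Taylor's formula and the identity $\mathbb E[y_1-y]=hb(y)$ give $\mathbb E\,K(s,y_1,y)=h\Psi$, with
$$\begin{aligned}\Psi={}&-\sum_iv_i(y)\Big(\langle\nabla c_i,b\rangle(y)+\mathbb E\int_0^1(1-\lambda)D^2c_i(y_\lambda)\eta^{\otimes2}\,d\lambda\Big)\\&-\sum_i\mathbb E\Big[\int_0^1\langle\nabla c_i(y_\lambda),\eta\rangle\,d\lambda\int_0^1\langle\nabla v_i(y_\lambda),\eta\rangle\,d\lambda\Big].\end{aligned}$$
Before taking expectations, each term is bounded by $QV^{3a/2+\ell}(y)$. This gives the bound on $\Psi$ and, by dominated convergence, its continuity. At $h=0$ we have $y_\lambda=y$ and $\eta=\sigma(y)Z$, so the formula reduces to (3.4). ∎

### 4.3 Martingale and bias

We allow the sampling times to be shifted by $\tau\in[0,T)$, as this will be useful in Section 5. Write $s_t=\{t-\tau\}$ for $t\ge\tau$.

**LEMMA 4.3.** *For each $\tau\in[0,T)$,*
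$$\sum_{k=0}^{n-1}(g-P_Tg)(\xi_{\tau+kT})=\int_\tau^{\tau+nT}\big\langle(\sigma^*\nabla u)(s_t,\bar X_t),dW_t\big\rangle+\int_\tau^{\tau+nT}h_t\Psi(s_t,h_t,\bar X_t)\,dt+R_n, \tag{4.8}$$
*where $\mathbb ER_n^2=o(n)$. Moreover, the left side is $o(n)$ in $L^1$. Both statements also hold when $g$ is replaced by any $\varphi\in\mathcal C_c^\infty(\mathbb R^d)$, with the corresponding $u$ and $\Psi$.*

*Proof.* Apply Itô's formula to $u(t-\tau-kT,\xi_t)$ on $[\tau+kT,\tau+(k+1)T]$, use (2.3), and sum over $k$. The drift is $K_t=K(s_t,\xi_t,\bar X_t)$. Since $s_t$ is deterministic, Lemma 4.2 gives
$$\mathbb E[K_t\mid\mathcal F_{\underline t}]=h_t\Psi(s_t,h_t,\bar X_t),$$
whether or not a sampling time lies between $\underline t$ and $t$. We obtain (4.8) with
$$\begin{aligned}R_n={}&g(\xi_\tau)-g(\xi_{\tau+nT})+\int_\tau^{\tau+nT}\big\langle\sigma^*(\bar X_t)\big(\nabla u(s_t,\xi_t)-\nabla u(s_t,\bar X_t)\big),dW_t\big\rangle\\&+\int_\tau^{\tau+nT}\big(K_t-\mathbb E[K_t\mid\mathcal F_{\underline t}]\big)\,dt.\end{aligned}$$

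By Lemma 4.1, $\mathbb E\,g^2(\xi_t)\le C(1+t)^{2\ell/p}=o(t)$. The stochastic integral in $R_n$ has second moment $o(n)$, by Itô's isometry, (4.7) and (4.6).

In the last integral, the contribution of the step $[\Gamma_k,\Gamma_{k+1})$ is $\mathcal F_{\Gamma_{k+1}}$-measurable and centered given $\mathcal F_{\Gamma_k}$. These contributions are therefore orthogonal. By the Cauchy-Schwarz inequality on each step, the second moment is at most $\gamma_1\int_\tau^{\tau+nT}\mathbb EK_t^2\,dt$, which is $o(n)$ by (4.7) and (4.6).

Finally, the first integral in (4.8) is $O(\sqrt n)$ in $L^2$ by Lemma 4.1, and the second is $o(n)$ in $L^1$ by (4.6). Only (2.3) and the regularity and bounds of $u$ have been used, and these hold for $P_{T-s}\varphi$ as well. ∎

## 5 An averaging lemma

Let $\mathcal X=[0,T]\times[0,1]\times[0,\gamma_1]\times\mathbb R^d$, with coordinates $(s,\theta,h,y)$. Define probability measures on $\mathcal X$ by
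$$\mu_t(F)=\frac1t\int_0^tF(\{w\},\theta_w,h_w,\bar X_w)\,dw,\qquad\pi=\frac{ds}T\otimes d\theta\otimes\delta_0\otimes\nu.$$

**LEMMA 5.4.** *We have $\nu(V^r)<\infty$. For every continuous $F$ with $|F|\le CV^\kappa(y)$, we have $\mu_t(F)\to\pi(F)$ in $L^1$ as $t\to\infty$.*

*Proof.* **Step 1: test functions.** Let $\mathcal T$ consist of the following bounded continuous functions:

1. $h$;
2. $\chi(s)-\bar\chi$;
3. $(\psi(\theta)-\bar\psi)\,J(s,y)$;
4. $\chi(s)\,(\varphi-P_T\varphi)(y)$.

Here $\chi\in\mathcal C([0,T])$ and $\psi\in\mathcal C([0,1])$ have mean values $\bar\chi$ and $\bar\psi$, while $J\in\mathcal C_c((0,T)\times\mathbb R^d)$ and $\varphi\in\mathcal C_c^\infty(\mathbb R^d)$. We claim that $\mu_t(F)\to0$ in $L^1$ for each $F\in\mathcal T$. This is clear for types 1 and 2.

For type 3, the map $w\mapsto J(\{w\},y)$ is uniformly continuous, uniformly in $y$. We may thus replace $J(\{w\},\bar X_w)$ by $J(\{\underline w\},\bar X_w)$. The latter is constant on each step, and $\psi(\theta_w)-\bar\psi$ integrates to zero over each step.

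For type 4, it suffices to take $t=nT$, since $F$ is bounded. We may also replace $\bar X_w$ by $\xi_w$. Indeed, $\varphi-P_T\varphi$ is Lipschitz continuous, and $\int_0^t\mathbb E|\xi_w-\bar X_w|^2dw=o(t)$ by (4.5) and (4.6). What remains is
$$\frac1T\int_0^T\chi(\tau)\,\frac1n\sum_{k=0}^{n-1}(\varphi-P_T\varphi)(\xi_{\tau+kT})\,d\tau,$$
which tends to $0$ in $L^1$ by Lemma 4.3 and bounded convergence.

**Step 2: a probability $\mu$ that vanishes on $\mathcal T$ equals $\pi$.** By types 1 and 2, under $\mu$ we have $h=0$ and $s$ is uniform. By type 3, $\theta$ is uniform and independent of $(s,y)$. By type 4, for $\chi\ge0$ the finite measure $B\mapsto\mu(\chi(s)\mathbf 1_B(y))$ is $P_T$-invariant. It therefore equals $\bar\chi\,\nu$, by $(\mathbf S^\nu_T)$. So $y$ has law $\nu$ and is independent of $s$.

**Step 3: compactness.** Let $F$ be bounded and continuous, and let $\varepsilon,L>0$. The set of probabilities
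$$\{\mu:\ \mu(V^r)\le L,\ |\mu(F)-\pi(F)|\ge\varepsilon\}$$
is weakly compact and does not contain $\pi$. By Step 2, it is covered by finitely many open sets $\{\mu:|\mu(F_k)|>\varepsilon_k\}$, with $F_k\in\mathcal T$ and $\varepsilon_k>0$. Step 1 and Lemma 4.1 then give
$$\limsup_{t\to\infty}\mathbb P\big(|\mu_t(F)-\pi(F)|\ge\varepsilon\big)\le\limsup_{t\to\infty}\mathbb P\big(\mu_t(V^r)>L\big)\le C/L.$$
Letting $L\to\infty$, we get $\mu_t(F)\to\pi(F)$ in probability, hence in $L^1$.

Taking $F=V^r\wedge L$ and using Lemma 4.1 shows that $\nu(V^r)\le C$. Finally, if $|F|\le CV^\kappa$, truncating $F$ at $\pm L$ changes it by at most $CL^{1-r/\kappa}V^r$. Since $r>\kappa$, the general case follows from the bounded one. ∎

## 6 Proof of Theorem 3.1

By the Poisson equation and Lemma 4.3 with $\tau=0$,
$$nT\,e_n=M_{nT}+B_{nT}+R_n,\qquad\mathbb E|R_n|=o(\sqrt n), \tag{6.9}$$
where
$$M_t=\int_0^t\big\langle(\sigma^*\nabla u)(\{w\},\bar X_w),dW_w\big\rangle,\qquad B_t=\int_0^t\gamma(w)\,\theta_w\Psi(\{w\},h_w,\bar X_w)\,dw.$$

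▷ *The variance.* Lemma 5.4, applied to $F=|\sigma^*\nabla u|^2(s,y)$, gives
$$\frac{\langle M\rangle_t}t\longrightarrow\frac1T\int_0^T\nu\big(|\sigma^*\nabla u(s,\cdot)|^2\big)\,ds\qquad\text{in }L^1.$$
For the diffusion started from $\nu$, (2.3) yields
$$g(X_T)-P_Tg(X_0)=\int_0^T\langle(\sigma^*\nabla u)(s,X_s),dW_s\rangle.$$
Taking second moments identifies the limit as $\hat\sigma_T^2$. Hence $\mathbb E|M_{nT}|=O(\sqrt n)$ and, by (A),
$$M_{nT}/\sqrt{nT}\Rightarrow\mathcal N(0,\hat\sigma_T^2). \tag{6.10}$$

▷ *The bias.* Now apply Lemma 5.4 to $F=\theta\,\Psi(s,h,y)$. Since $\int_0^1\theta\,d\theta=\frac12$ and $\Psi(s,0,y)=\Phi(s,y)$, we have $\pi(F)=m_T$. Put $I_t=t(\mu_t(F)-m_T)$ and $I_0=0$. For each $\varepsilon>0$, there is then a constant $C_\varepsilon$ such that $\mathbb E|I_t|\le\varepsilon t+C_\varepsilon$ for all $t\ge0$.

Let $G_t=\int_0^t\gamma(w)\,dw$. Since $\gamma(\cdot)$ is nonincreasing, the set $\{w:\gamma(w)>z\}$ is an interval $[0,t_z)$. Writing $\gamma(w)=\int_0^{\gamma_1}\mathbf 1_{\{w<t_z\}}\,dz$, we get
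$$B_t-m_TG_t=\int_0^{\gamma_1}I_{t\wedge t_z}\,dz,\qquad G_t=\int_0^{\gamma_1}(t\wedge t_z)\,dz.$$
Consequently,
$$\mathbb E|B_t-m_TG_t|\le\varepsilon G_t+\gamma_1C_\varepsilon. \tag{6.11}$$

For large $k$ we have $N(kT)\ge N((k-1)T)+1$. Both $\gamma_{N(kT)}$ and $(G_{kT}-G_{(k-1)T})/T$ then lie between $\gamma(kT)$ and $\gamma((k-1)T)$. The gaps $\gamma((k-1)T)-\gamma(kT)$ telescope, so $G_{nT}=TH_n+O(1)$.

▷ *Conclusion.* Since $\varepsilon$ is arbitrary, (6.9) and (6.11) give
$$\mathbb E\Big|\,ne_n-\frac{M_{nT}}T-m_TH_n\Big|=o\big(\sqrt n+H_n\big).$$
If $\sqrt{T/n}\,H_n\to\beta_0\in[0,\infty)$, multiply by $\sqrt{T/n}$ and use (6.10). This proves (i) and (iii). If $H_n/\sqrt n\to\infty$, divide by $H_n$ and use $\mathbb E|M_{nT}|=O(\sqrt n)$. This proves (ii). ∎
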